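# The Depth Capacity of Hyperbolic Associative Memory Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic Associative Memory Networks (HAMNs) were designed to store hierarchies, and a sphere-packing bound suggests that their capacity is exponential in the depth. We show that, when edge lengths are bounded, the quadratic regularizer in their energy prevents this. Fix the dimension $d$, a minimum separation $\delta$ between memories, and a maximum parent–child distance $\tau>\delta$. Require every node of a depth-$L$ tree to have an energy well where its softmax weight is at least a fixed $1-\varepsilon>1/2$, allowing any inverse temperature above a fixed positive constant. For $d\ge3$, the largest such tree has $\exp(\Theta(L^{1/3}))$ nodes. For sufficiently small $\varepsilon$, the logarithm of this number is asymptotic to $(d-1)(3\sinh^2(\tau/2)L)^{1/3}$, with no restriction on the temperature. For $d=2$, the largest tree has only $\Theta(L)$ nodes. If edges may grow, the least edge length that stores the complete binary tree is $2\log L+O(1)$. We obtain corresponding laws for a class of convex radial regularizers, and show that a sufficiently small bounded slope removes the obstruction.

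## 1. Introduction

An associative memory stores patterns as wells of an energy and recalls them by descent (Hopfield, 1982). Sharper interactions raise the number of wells from linear to exponential in the dimension (Krotov & Hopfield, 2016; Demircigil et al., 2017), and the log-sum-exp energy connects these models to attention (Ramsauer et al., 2021). Several recent models place the memories on curved spaces (Hao et al., 2026; Wu et al., 2026; Balasubramanian & Shi, 2026).

The HAMNs of Hao, Zhang and Wu (2026) are aimed at deep hierarchies. Their energy combines a hyperbolic log-sum-exp term with a quadratic pull toward a reference point. Their analysis bounds the number of disjoint wells within radius $R$ by $O(e^{(d-1)R})$ and interprets $R$ as hierarchy depth. However, their lower bound puts all memories on one sphere, in growing dimension. It does not address whether ancestors and descendants can be stored together. We therefore ask how many nodes a stored tree of depth $L$ can have. The best previous upper bound known to us is the packing bound $e^{O(L)}$.

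We find that storage changes the relation between radius and depth. The regularizer drags each well inward, where an ancestor can capture it. As a result, an edge of bounded length near radius $r$ gains only $O(r^{-2})$ in radius, and reaching radius $R$ takes on the order of $R^3$ levels. With the dimension, separation, recall tolerance and a positive lower bound on the inverse temperature fixed, our contributions are the following.

- For bounded edges and $d\ge3$, we prove that the capacity is $\exp(\Theta(L^{1/3}))$. The upper bound covers every tree shape and placement. For small recall tolerance, an explicit tree attains its leading constant.
- For bounded edges in the hyperbolic plane, we prove that the capacity is $\Theta(L)$.
- We determine how the capacity depends on the temperature and the regularizer, and how long the edges of a stored complete binary tree must be.

## 2. Preliminaries

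### 2.1. Hyperbolic Associative Memory Networks

Let $\mathbb H^d$, $d\ge2$, be hyperbolic space of curvature $-1$, with distance $d_{\mathbb H}$. Fix a reference point $p$ and call $r(x)=d_{\mathbb H}(p,x)$ the *radius* of $x$. For a finite memory set $X$ and inverse temperature $\theta>0$, the energy and softmax weights are

$$
E(\xi)=-\frac1\theta\log\sum_{x\in X}e^{-\theta\cosh d_{\mathbb H}(x,\xi)}+\psi(r(\xi)),\qquad w_x(\xi)\propto e^{-\theta\cosh d_{\mathbb H}(x,\xi)}.
$$

The HAMN energy is the case $\psi(\rho)=\rho^2/2$.

### 2.2. Hyperbolic Geometry Preliminaries

**Primitive 1: chords.** In the Lorentz model, $\langle x,x'\rangle=-\cosh d_{\mathbb H}(x,x')$. The *chord* between two points is

$$a(x,x')=\sqrt{\langle x-x',x-x'\rangle}=2\sinh\big(d_{\mathbb H}(x,x')/2\big)\ge d_{\mathbb H}(x,x').$$

Write $a_t=2\sinh(t/2)$. For points with radii $r,r'$ and directions $\omega,\omega'\in S^{d-1}$, the law of cosines gives

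$$
a(x,x')^2=4\sinh^2\frac{r-r'}2+\sinh r\,\sinh r'\,|\omega-\omega'|^2. \tag{1}
$$

**Primitive 2: packing.** By volume comparison, a $\delta$-separated subset of a ball of radius $t$ has at most $C_{d,\delta}\,e^{(d-1)t}$ points (Hao et al., 2026, Proposition B.4).

## 3. Methodology

### 3.1. Hierarchies and Storage

Fix $0<\delta<\tau$, $0<\varepsilon<1/2$ and $\theta_0>0$. Constants may depend on these and on $d$ and $\psi$.

A *hierarchy* is a $\delta$-separated memory set $X$ with a rooted spanning tree whose edges have length at most $\tau$. The root may lie anywhere, and there is no condition on distortion.

A set $X$ is *stored at $\theta$* if, for every $x\in X$, the energy has a local minimum $\xi$ with $w_x(\xi)\ge1-\varepsilon$. The well $\xi$ need not be close to $x$.

Let $\mathrm{Cap}(L,\theta)$ be the largest size of a hierarchy of depth at most $L$ stored at $\theta$. The *depth capacity* is

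$$\mathrm{Cap}(L)=\max_{\theta\ge\theta_0}\mathrm{Cap}(L,\theta).$$

Put $\ell=\log\frac{1-\varepsilon}{\varepsilon}$ and $\kappa_0=1+e^{-\ell}/(2\ell)$. We call recall *confident* if $\varepsilon$ is small enough that

$$
\ell\ge\max\{16de^\tau,\ 8da_\tau/\delta\}. \tag{2}
$$

Set $\kappa=1$ for confident recall and $\kappa=\kappa_0$ otherwise.

### 3.2. The Class of Regularizers

Throughout, $\psi$ is even and $C^2$. We assume that on $(0,\infty)$ its slope $g=\psi'$ is positive and nondecreasing, and that $g(t)/t$ is nonincreasing. Hence

$$
g(t)\le g'(0)\,t,\qquad g'(t)\le g(t)\coth t,\qquad g(t')\le (t'/t)\,g(t)\quad(t'\ge t>0). \tag{3}
$$

Define

$$
G(R)=\int_0^Rg(t)^2\,dt,\qquad R(L)=G^{-1}\big(L\sinh^2(\tau/2)\big).
$$

The function $G$ is convex with $G(0)=0$, so $R$ is concave. By (3), $R(L)=\Omega(L^{1/3})$.

### 3.3. Why Depth Does Not Become Radius

We first describe the mechanism informally. An isolated HAMN memory at radius $r$ has its well a distance $s$ closer to $p$, where $\sinh s=r-s$. The memory dominates there only if the ball of radius $s$ around the well contains no other memory.

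This ball touches the sphere of radius $r$ from inside. The curvatures of the two surfaces differ by only $\coth s-\coth r\approx1/(2r^2)$. A neighbour at chord $a$ can therefore lie at most about $a^2/(4r^2)$ further inward. Appendix A proves this at finite temperature, where the other memories also move the well.

### 3.4. Relation to the HAMN Update

Our upper bounds use only that the gradient vanishes at a well and that the Hessian there is positive semidefinite. They therefore also cover stable fixed points of the update in Eq. (10) of Hao et al. (2026).

Indeed, with step size $\eta$ and coordinates $u=\log_p\xi$, that update is $u\mapsto u-\eta\,\mathrm{PT}_{\xi\to p}\operatorname{grad}E(\xi)$, where $\mathrm{PT}$ is parallel transport and $\psi(\rho)=\rho^2/(2\eta)$. At a fixed point, its derivative in a parallel frame is $I-\eta HJ$. Here $H$ is the Hessian and $J$ is the positive definite differential of $\exp_p$. Since $HJ$ is similar to $J^{1/2}HJ^{1/2}$, a negative eigenvalue of $H$ gives the derivative an eigenvalue above $1$.

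## 4. Results

**Overview.** We first bound the edge lengths, then fix the temperature, and finally ask what restores exponential capacity. The proofs are in Appendices A and B.

### 4.1. Hierarchies with bounded edges

**Theorem 4.1** (Depth capacity). *Let $d\ge3$ and let $g$ be unbounded. As $L\to\infty$,*

$$
(1-o(1))(d-1)R(L)\ \le\ \log\mathrm{Cap}(L)\ \le\ (1+o(1))(d-1)R(\kappa L).
$$

*For confident recall, this also holds when the maximum defining $\mathrm{Cap}(L)$ runs over all $\theta>0$. In particular, the HAMN energy with confident recall satisfies*

$$
\log\mathrm{Cap}(L)\sim(d-1)\big(3\sinh^2(\tau/2)\,L\big)^{1/3}.
$$

For the HAMN energy and $\varepsilon=0.1$, the two leading constants already differ by less than 1%. The regularizers $\psi(\rho)=(1+\rho^2)^{q/2}$ with $1<q\le2$ give $\log\mathrm{Cap}(L)=\Theta(L^{1/(2q-1)})$, so every exponent in $[1/3,1)$ occurs.

**Theorem 4.2** (Collapse in the plane). *If $d=2$ and $g$ is unbounded, then $\mathrm{Cap}(L)=\Theta(L)$.*

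For comparison, the same separation and edge constraints leave room for $\Theta(L^2)$ nodes in the Euclidean plane.

### 4.2. Dependence on temperature

**Theorem 4.3** (Saturation). *If $g$ is unbounded, then for each fixed $\theta$, $\mathrm{Cap}(L,\theta)$ is bounded in $L$. For the HAMN energy with $d\ge3$, uniformly over sufficiently large $L$ and $\theta$,*

$$\log\mathrm{Cap}(L,\theta)=\Theta\big(\min\{L^{1/3},\theta\}\big).$$

### 4.3. Restoring exponential capacity

Let $\tau^*(L)$ be the infimum of the $\tau$ for which the complete binary tree of depth $L$ can be realized as a hierarchy stored at some $\theta\ge\theta_0$.

**Theorem 4.4** (Required edge length). *For every $d\ge2$ and every regularizer in Section 3.2, $\tau^*(L)=2\log g(L)+O(1)$ as $L\to\infty$. For the HAMN energy, $\tau^*(L)=2\log L+O(1)$.*

**Proposition 4.5** (A repair). *If $\sup g<\sinh(\delta/2)$, there is a constant $C$ such that every finite $\delta$-separated set is stored at every $\theta\ge C$.*

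An example is $\psi(\rho)=\lambda\sqrt{1+\rho^2}$ with $0<\lambda<\sinh(\delta/2)$.

**Takeaway.** Within our class, complete binary trees of all depths can be stored with bounded edges exactly when the regularizer has bounded slope. Reducing the quadratic penalty by a constant factor leaves the exponent $1/3$ unchanged.

## 5. Related Work

**Associative memories.** The energy, the packing bound and the use of softmax dominance come from Hao et al. (2026). We also use their log-sum-exp Hessian formula and, in Proposition 4.5, their margin identity. Their packing bound remains valid; we show that trees with bounded edges cannot approach it.

Wu et al. (2026) use the same Lorentz softmax without a radial regularizer, and analyse noisy recall as $d\to\infty$. Balasubramanian and Shi (2026) study Epanechnikov energies on manifolds, including capacity for independent patterns and emergent modes. Cowsik and Sriram (2026) store the leaves of a random tree in a binary dense memory and ask when ancestors become stable. These works do not treat the loss of descendants' wells under a radial pull.

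**Hyperbolic geometry.** The case for hyperbolic representations of hierarchies (Nickel & Kiela, 2017) is supported by low-distortion embeddings of trees in $\mathbb H^2$ (Sarkar, 2011). For bounded degree, these use an edge length independent of the depth. De Sa et al. (2018) quantify their cost in numerical precision, whereas our obstruction holds in exact arithmetic.

Our construction adapts the classical self-similar H-tree (see Mandelbrot, 1982). The planar proof uses the defining property of local tournaments (see Bang-Jensen, 1990).

## 6. Discussion

The space available for a hierarchy and the ability to recall it can differ greatly. For HAMNs with bounded edges and $d\ge3$, the logarithm of the capacity grows as the cube root of the depth.

The results have several limits. They are asymptotic in fixed dimension and require every node to be stored, so they do not contradict the experiments of Hao et al. The constructions give local minima of the energy; we do not claim that the HAMN update converges to them. Without confident recall, we leave open the exact leading constant and the regime $\theta\to0$.

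## A. Geometry of the Energy Wells

### A.1. Conditions at a well

Let $X=\{x_i\}$ be $\delta$-separated, and let $\xi$ be a local minimum of $E$ with $w_x(\xi)\ge1-\varepsilon$. Put $\rho=r(\xi)$ and $r=r(x)$. Decompose

$$p=\xi\cosh\rho-\nu\sinh\rho,\qquad x_i=c_i\xi+v_i,\qquad x=c\xi+v,$$

where $\nu,v_i,v$ are tangent at $\xi$ and $|\nu|=1$. Then $c_i=\sqrt{1+|v_i|^2}=\cosh d_{\mathbb H}(x_i,\xi)$, and

$$
\cosh r=c\cosh\rho+\langle v,\nu\rangle\sinh\rho. \tag{4}
$$

Bars denote averages under the weights $w_i=w_{x_i}(\xi)$. Define

$$
\chi=\frac{g(\rho)}{\sinh\rho},\quad A=\bar c+\chi\cosh\rho,\quad \sigma=\sqrt{A/\theta},\quad \mu_0=|\bar v-v|,\quad \mu_1=\sum_iw_i|v_i-v|,
$$

with $\chi=g'(0)$ when $\rho=0$.

**Lemma A.1** (Displacement by other memories). *We have $\bar v=g(\rho)\nu$, $\ \mu_0\le e^{-\ell/2}\sigma$, and*

$$\max\{\mu_0,|\bar c-c|\}\le\mu_1\le\min\{\sqrt d\,\sigma,\ 2d\sigma^2/\delta\}.$$

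*Proof.* Let $u$ be a unit tangent vector. Along the geodesic $\xi\cosh t+u\sinh t$, the function $\cosh d_{\mathbb H}(x_i,\cdot)$ equals $c_i\cosh t-\langle v_i,u\rangle\sinh t$. Hence the first derivative of $E$ at $t=0$ is $\langle g(\rho)\nu-\bar v,u\rangle$, which gives the first claim.

The second derivative of the regularizer is $g'(\rho)\langle u,\nu\rangle^2+\chi\cosh\rho\,(1-\langle u,\nu\rangle^2)$. By (3), it is at most $\chi\cosh\rho$. Therefore

$$0\le E''\le A-\theta\operatorname{Var}_w\langle v_i,u\rangle.$$

The variable $Y_i=\langle v_i-v,u\rangle$ vanishes with probability at least $1-\varepsilon$. Cauchy–Schwarz gives $(\bar Y)^2\le\varepsilon\overline{Y^2}$, so

$$\overline{Y^2}\le\frac{\sigma^2}{1-\varepsilon},\qquad(\bar Y)^2\le e^{-\ell}\sigma^2.$$

The second inequality bounds $\mu_0$. Summing the first over an orthonormal basis gives $\sum_iw_i|v_i-v|^2\le2d\sigma^2$.

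Cauchy–Schwarz now gives $\mu_1^2\le2\varepsilon d\sigma^2\le d\sigma^2$. Also $|v_i-v|^2=a(x_i,x)^2+(c_i-c)^2\ge\delta^2$ for $x_i\ne x$, so $\mu_1\le2d\sigma^2/\delta$. The lower bounds on $\mu_1$ follow from the triangle inequality and the fact that $v\mapsto\sqrt{1+|v|^2}$ is 1-Lipschitz. ∎

**Lemma A.2** (Two-point identity). *Let $x'=c'\xi+v'$ be any point, of radius $r'$. Put $a=a(x,x')$ and $b=c'-c$. Then*

$$
\chi(\cosh r-\cosh r')=\frac{a^2}2-b(c+\chi\cosh\rho)+\langle v-v',\bar v-v\rangle. \tag{5}
$$

*If $x'\in X\setminus\{x\}$, then $Ab\ge\ell\sigma^2$ and*

$$
\chi(\cosh r-\cosh r')\le\frac{a^2}2+\mu_0a-b(A-2\mu_1). \tag{6}
$$

*Proof.* By (4) and $\bar v=g(\rho)\nu$, the left side of (5) equals $-b\chi\cosh\rho+\langle v-v',\bar v\rangle$. Moreover, $a^2/2=\langle x-x',x\rangle=bc+\langle v-v',v\rangle$. Subtracting gives (5).

For another memory $x'$, we have $e^{\theta b}=w_x/w_{x'}\ge e^\ell$. Thus $b>0$ and $Ab\ge\ell\sigma^2$. To obtain (6), use $|v-v'|=\sqrt{a^2+b^2}\le a+b$, together with $c\ge\bar c-\mu_1$ and $\mu_0\le\mu_1$. ∎

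**Lemma A.3** (Distant wells). *Let $g$ be unbounded. As $r\to\infty$, uniformly in $X$, $\xi$ and $\theta\ge\theta_0$,*

$$c\sim g(r),\qquad A\sim2g(r),\qquad\mu_1=o(A),\qquad\chi\cosh r\sim2g(r)^2.$$

*Proof.* Write $g=g(\rho)$. Lemma A.1 gives $|v-g\nu|\le\sigma$ and $\bar c\le1+g+(1+\sqrt d)\sigma$. Since $\coth\rho\le1+1/\rho$, we also have $\chi\cosh\rho\le g+g'(0)$.

Thus $A\le2g+O(1+\sqrt{A/\theta_0})$. It follows that $A=O(1+g)$ and $\sigma,\mu_1=O(\sqrt{1+g})$. Each of $c$, $\bar c$ and $\langle v,\nu\rangle$ is therefore $g+O(\sqrt{1+g})$, and (4) becomes

$$\cosh r=e^\rho\big(g+O(\sqrt{1+g})\big).$$

Hence $r\to\infty$ forces $\rho\to\infty$, and $r=\rho+\log(2g)+o(1)$. By (3), $r\sim\rho$ and $g(r)\sim g$. All four claims follow. ∎

### A.2. Necessary conditions for storage

**Proposition A.4** (No steep edges). *Let $g$ be unbounded and let a $\delta$-separated set $X$ be stored at $\theta\ge\theta_0$. Let $x,x'\in X$ be distinct, with radii $r\ge r'$. Uniformly as $r\to\infty$, with an error term independent of $\tau$,*

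$$
1-\frac{\cosh r'}{\cosh r}\le(\kappa_0+o(1))\frac{a(x,x')^2}{4g(r)^2}. \tag{7}
$$

*If also $d_{\mathbb H}(x,x')\le\tau$, then*

$$
g(r)^2(r-r')\le(\kappa+o(1))\sinh^2(\tau/2),\qquad g(r)=O(\theta). \tag{8}
$$

*Proof.* At a well of $x$, Lemmas A.2 and A.3 give

$$
0\le(2+o(1))g(r)^2\Big(1-\frac{\cosh r'}{\cosh r}\Big)\le\frac{a^2}2+\mu_0a-(1-o(1))\ell\sigma^2. \tag{9}
$$

Insert $\mu_0\le e^{-\ell/2}\sigma$ and maximize over $\sigma$. The right side is at most $(\kappa_0+o(1))a^2/2$, which proves (7).

Now let $a\le a_\tau$. For confident recall, $\mu_0a\le2da_\tau\sigma^2/\delta\le\ell\sigma^2/4$, so the right side of (9) is at most $a^2/2$. Thus in both cases (7) holds with $\kappa$ in place of $\kappa_0$, and its right side tends to zero. Since $\log(\cosh r/\cosh r')\ge(r-r')\tanh r'$ and $r'\ge r-\tau$, the first part of (8) follows.

Finally, (9) and $\mu_0\le\sigma$ force $\sigma=O(1)$. Hence $g(r)\le A=\theta\sigma^2=O(\theta)$. ∎

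**Proposition A.5** (Confident recall bounds the temperature). *Under (2), a hierarchy with at least one edge can be stored only at $\theta\ge\ell/(2a_\tau^2)$.*

*Proof.* Take an edge $xx'$ with $r\ge r'$ and work at a well of $x$. Since $x$ has the largest weight, $c\le\bar c\le A$. Also $c'\le e^\tau c$, so $\sigma^2\le Ab/\ell\le e^\tau A^2/\ell$.

Lemma A.1 and (2) give $\mu_1\le A/4$ and $\mu_0a\le\ell\sigma^2/4\le Ab/4$. Then (6) yields $0\le a_\tau^2/2-Ab/4$. Since $A\ge1$, we obtain $\ell/\theta\le b\le2a_\tau^2$. ∎

### A.3. Sufficient conditions for storage

The one-memory energy $E_x(\xi)=\cosh d_{\mathbb H}(x,\xi)+\psi(r(\xi))$ is coercive and strictly geodesically convex. Let $\xi_x$ be its minimizer. In this subsection $c,v,b,\chi,A$ refer to the one-memory system at $\xi_x$, so that $\bar v=v$ and $\bar c=c$.

**Lemma A.6** (A margin gives a well). *Let $X$ be $\delta$-separated, $x\in X$ and $0<\gamma\le1$. Suppose $b\ge\gamma\,a(x,x')/c$ for all $x'\in X\setminus\{x\}$. There is $C=C(d,\delta,\varepsilon,\gamma)$ such that, for every $\theta\ge Cc$, the full energy has a local minimum with $w_x\ge1-\varepsilon$.*

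*Proof.* Let $B$ be the closed ball about $\xi_x$ of radius $t$, where $\sinh t=\gamma/(4c)$. Then $\gamma/(5c)\le t\le1/4$. Since $|v-v'|\le a+b$, every $\xi\in B$ satisfies

$$\cosh d_{\mathbb H}(x',\xi)-\cosh d_{\mathbb H}(x,\xi)\ge b-(a+b)\sinh t\ge b/2.$$

Therefore, on $B$,

$$S:=\sum_{x'\ne x}\frac{w_{x'}}{w_x}\le\sum_{x'\ne x}\exp\Big(-\frac{\theta\gamma}{2c}\,d_{\mathbb H}(x,x')\Big).$$

By separation and packing, $S\le\varepsilon$ once $\theta/c$ is large enough. Then $w_x\ge1-\varepsilon$ on $B$. Moreover, $E=E_x-\theta^{-1}\log(1+S)$ lies between $E_x-1/\theta$ and $E_x$.

Along unit-speed geodesics in $B$, we have $E_x''\ge\cosh d_{\mathbb H}(x,\cdot)\ge ce^{-t}\ge c/2$. So on $\partial B$, the value of $E_x$ exceeds its minimum by at least $ct^2/4\ge\gamma^2/(100c)$. If $\theta>100c/\gamma^2$, the minimum of $E$ over $B$ is attained in the interior. ∎

**Corollary A.7** (Storage criterion). *Let $g$ be unbounded and $0<\gamma\le1$. There are constants $r_1,C$ with the following property. Let $X$ be $\delta$-separated, with radii in $[r_1,R]$, and suppose that*

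$$
a(x,x')^2\ge4(1+\gamma)\,g(r)^2\,(1-e^{r'-r})\qquad\text{whenever }r>r'. \tag{10}
$$

*Then $X$ is stored at every $\theta\ge Cg(R)$.*

*Proof.* For the one-memory system, (5) reads $Ab=a^2/2-\chi(\cosh r-\cosh r')$. If $r\le r'$, this is at least $a^2/2$. If $r>r'$, then $\cosh r'\ge e^{r'-r}\cosh r$, so Lemma A.3 and (10) give

$$Ab\ge\frac{a^2}2\Big(1-\frac{1+o(1)}{1+\gamma}\Big)\ge\frac{\gamma a^2}5$$

for large $r_1$. Lemma A.3 also gives $A\le3c$ and $c\le2g(R)$. As $a\ge\delta$, Lemma A.6 applies with margin parameter $\min\{1,\gamma\delta/15\}$. ∎

*Proof of Proposition 4.5.* Let $s=d_{\mathbb H}(x,\xi_x)$. Then $\sinh s=|v|\le\sup g$, so $s\le s_*:=\operatorname{arsinh}(\sup g)<\delta/2$. For $D=d_{\mathbb H}(x,x')\ge\delta$,

$$b\ge\cosh(D-s)-\cosh s=2\sinh(D/2)\sinh(D/2-s)\ge a\sinh(\delta/2-s_*).$$

Since $1\le c\le\cosh(\delta/2)$, Lemma A.6 applies with constants independent of $X$. ∎

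## B. Proofs of the Capacity Theorems

### B.1. The upper bound

**Lemma B.1** (Counting by radial range). *Suppose a hierarchy has depth at most $L$, and the radii on each path from the root lie in an interval of length $D$. Then, with $C$ depending only on $d$ and $\delta$,*

$$|X|\le C\,(D+1)\,(1+a_\tau L)^{2(d-1)}e^{(d-1)D}.$$

*Proof.* Let $o$ be the root, let $x$ be a node, and let $r_*$ be the least radius on the path between them. Project this path radially onto the sphere of radius $r_*$. Each point moves by at most $D$.

By (1), consecutive directions satisfy $\sinh r_*\,|\omega-\omega'|\le a_\tau$. The triangle inequality in $\mathbb R^d$ shows that the projected endpoints have chord at most $a_\tau L$. Their distance is therefore at most $2\log(1+a_\tau L)$.

Thus every node is within $D+2\log(1+a_\tau L)$ of the part of the segment $[o,p]$ that lies within distance $D$ of $o$. Cover that part by at most $D+1$ unit balls and apply packing. ∎

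*Proof of the upper bound in Theorem 4.1.* Fix $\kappa'>\kappa$. Since $G(r)-G(r')\le g(r)^2(r-r')$, (8) gives a constant $r_0$ such that $G(\max\{r,r_0\})$ changes by at most $\kappa'\sinh^2(\tau/2)$ along every edge.

Convexity gives $G(t-t')\le G(t)-G(t')$ for $t\ge t'\ge0$. Hence Lemma B.1 applies with $D=r_0+R(\kappa'L)$, and

$$\log|X|\le(d-1)R(\kappa'L)+O(\log L).$$

The error is negligible because $R(L)=\Omega(L^{1/3})$. By concavity, $R(\kappa'L)\le(\kappa'/\kappa)R(\kappa L)$. Now let $\kappa'\downarrow\kappa$. For confident recall, Proposition A.5 removes the restriction on $\theta$. ∎

### B.2. A matching construction

The tree will gain radius almost as fast as (8) permits, while its directions form an H-tree of dimension almost $d-1$.

**Parameters.** Let $n=d-1\ge2$. Fix $\gamma\in(0,1]$, $a_*\in(a_\delta,a_\tau)$ and $h>(\log2)/n$. We take $R_0$ large. Until it is fixed, $o(1)$ refers to $R_0\to\infty$, uniformly in the generation $k$. Call $y=2e^{-r}$ the *height* of a point, and put

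$$
R_k=R_0+kh,\qquad y_k=2e^{-R_k},\qquad m_k=\Big\lceil\frac{4(1+2\gamma)h\,g(R_k)^2}{a_*^2}\Big\rceil,
$$

$$
\Lambda_k=a_*m_k/h,\qquad s_k=\Lambda_k(y_k-y_{k+1}).
$$

The $\Lambda_k$ are nondecreasing and $1/\Lambda_k=o(1)$. By (3), $\Lambda_{k+1}/\Lambda_k=1+o(1)$, so $s_{k+1}/s_k=e^{-h}+o(1)$. For large $R_0$, it follows that $s_k$ is decreasing, that $\sum_ks_k=o(1)$, and that $s_{k+n}\le\alpha s_k$ for a fixed $\alpha<1/2$.

**The tree.** Let $\mathbf e_k$ be the standard basis of $\mathbb R^n$, indexed modulo $n$. Each address $(\varsigma_0,\dots,\varsigma_k)\in\{\pm1\}^{k+1}$ defines a *segment of generation $k$*. This is a path of $m_k$ edges, whose nodes $j=0,\dots,m_k$ have coordinates

$$
r=R_k+\frac{jh}{m_k},\qquad u=\sum_{i<k}\varsigma_is_i\mathbf e_i+\varsigma_k\Lambda_k(y_k-y)\mathbf e_k.
$$

The two segments of generation $0$ start at the root. The last node of each segment is the first node of both child segments.

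Place each node at radius $r$ in direction $(u,\sqrt{1-|u|^2})$. Since $|u|=o(1)$, (1) gives

$$
a(x,x')^2=4\sinh^2\frac{r-r'}2+(1+o(1))\frac{|u-u'|^2}{yy'}. \tag{11}
$$

**Lemma B.2.** *For large $R_0$, this tree has edges of length at most $\tau$, is $\delta$-separated, and satisfies (10).*

*Proof.* Along an edge of generation $k$, the radius changes by $a_*/\Lambda_k=o(1)$, and

$$\frac{|u-u'|}{\sqrt{yy'}}=2\Lambda_k\sinh\frac{a_*}{2\Lambda_k}=a_*+o(1).$$

By (11), the chord is $a_*+o(1)\le a_\tau$. Now take any distinct nodes with $r\ge r'$, so that $y\le y'$.

*Near pairs.* Suppose the nodes lie on one segment, or on two segments sharing a node. Let $k$ be the smaller generation. We claim that

$$
|u-u'|^2\ge a_*\Lambda_k\,y\,(y'-y). \tag{12}
$$

- On one segment, $|u-u'|=\Lambda_k(y'-y)$ and $y'-y\ge ya_*/\Lambda_k$, which gives (12).
- On sibling segments, $|u-u'|\ge\Lambda_k(y_k-y)$. This is at least $a_*y$ and at least $\Lambda_k(y'-y)$.
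- Parent and child segments are orthogonal because $n\ge2$. Apply the one-segment inequality on each side of their common node and add, using $\Lambda_{k+1}\ge\Lambda_k$ and $y_{k+1}\ge y$.

Equations (11) and (12) give $a^2\ge(1-o(1))a_*\Lambda_k(1-e^{r'-r})$. We have $a_*\Lambda_k\ge4(1+2\gamma)g(R_k)^2$ and $g(r)\le g(R_{k+2})=(1+o(1))g(R_k)$. This proves (10).

If $r>r'$, then $r-r'\ge a_*/\Lambda_{k+1}$, so the same bound gives $a\ge a_*-o(1)\ge a_\delta$. If $r=r'$, the nodes lie on sibling segments and $|u-u'|\ge a_*y$, with the same conclusion.

*Far pairs.* Otherwise, choose segments containing the two nodes, and again let $k$ be the smaller generation. Put $\beta=1-\alpha/(1-\alpha)>0$.

Once a path has traversed a segment of generation $i$, all its later moves along $\mathbf e_i$ total at most $s_i\alpha/(1-\alpha)$. Its $\mathbf e_i$-coordinate therefore stays at least $\beta s_i$ beyond the start of that segment.

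If one chosen segment is an ancestor of the other, their generations differ by at least two. Apply the observation with $i=k+1$, noting that the $\mathbf e_{k+1}$-coordinate is constant on the ancestor.

If neither is an ancestor, the addresses first differ at some $i\le k$. The segments are not siblings, so one has generation above $i$. In the $\mathbf e_i$-coordinate, its node is at least $\beta s_i$ to one side of the fork, and the other node is weakly on the opposite side.

In both cases $|u-u'|\ge\beta s_{k+1}=\Omega(g(R_k)^2y_k)$. Since $y'\le y_k$, (11) gives

$$a^2=\Omega\big(g(R_k)^4e^{r-R_k}\big),$$

with a constant independent of $R_0$. By (3), $g(r)^2\le e^{r-R_k}g(R_k)^2$ when $R_k\ge2$. Hence $a^2=\Omega(g(R_0)^2g(r)^2)$. For large $R_0$ this exceeds both $8g(r)^2$ and $a_\delta^2$. ∎

*Proof of the lower bound in Theorem 4.1.* Fix a sufficiently large $R_0$ and keep generations $0,\dots,K-1$. The resulting hierarchy has $2^K$ leaves and radii in $[R_0,R_K]$. Its depth is

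$$\sum_{k<K}m_k\le\frac{4(1+3\gamma)}{a_*^2}\,G(R_K).$$

Put $\lambda=a_*^2/((1+3\gamma)a_\tau^2)<1$. By convexity of $G$, the depth is at most $L$ whenever $R_K\le\lambda R(L)$. Lemma B.2 and Corollary A.7 therefore give

$$
\log\mathrm{Cap}(L,\theta)\ge\Big\lfloor\frac{R-R_0}h\Big\rfloor\log2\qquad\text{if }R_0\le R\le\lambda R(L)\text{ and }\theta\ge Cg(R). \tag{13}
$$

Thus $\liminf_{L\to\infty}\log\mathrm{Cap}(L)/R(L)\ge\lambda(\log2)/h$. Let $\gamma\downarrow0$, $a_*\uparrow a_\tau$ and $h\downarrow(\log2)/(d-1)$. ∎

### B.3. The hyperbolic plane

*Proof of Theorem 4.2.* For the lower bound, place $L+1$ points consecutively at distance $\tau$ on a sufficiently large circle about $p$. Condition (10) is vacuous, so this path is stored at large $\theta$.

For the upper bound, take a large constant $r_0$. Let $\Gamma$ be the graph on memories of radius at least $r_0$, joining every pair at distance at most $\tau$. By (8), adjacent radii differ by $o(1)$ as $r_0\to\infty$.

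**Local structure.** Fix a vertex $x$. For $x'$ equal or adjacent to $x$, let $t(x')$ be $\sinh r(x)$ times the signed angle at $p$ from $x$ to $x'$. By (1), these angles are $o(1)$, and any two such points satisfy

$$a(x',x'')=|t(x')-t(x'')|+o(1).$$

In particular, every neighbour has $a_\delta-o(1)\le|t(x')|\le a_\tau+o(1)$.

Orient $x\to x'$ when $t(x')>0$; each edge receives exactly one orientation. Two out-neighbours of a vertex have chord at most $a_\tau-a_\delta+o(1)$, so they are adjacent. The same holds for two in-neighbours. Consequently every shortest path is consistently oriented.

**Linear growth.** Fix a vertex $z$. Let $S_k$ be the set of vertices at graph distance $k$ from $z$ that are reached by a forward shortest path. We show by induction that $S_k$ is a clique, starting from $S_0=\{z\}$.

Take distinct $x,x'\in S_{k+1}$, with predecessors $q\to x$ and $q'\to x'$ in $S_k$. If $q=q'$, then $x$ and $x'$ are adjacent. Otherwise $k\ge1$, and by induction and symmetry we may assume $q\to q'$. Then $x$ and $q'$ are out-neighbours of $q$, so they are adjacent.

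If $x\to q'$, then $x$ is adjacent to a predecessor of $q'$ in $S_{k-1}$. This contradicts $x\in S_{k+1}$. Hence $q'\to x$, and $x,x'$ are adjacent as out-neighbours of $q'$.

The same argument applies to backward paths. Cliques have bounded size by packing, so every ball of radius $L$ in $\Gamma$ has $O(L)$ vertices.

**Counting.** From a node in $\Gamma$, follow the tree toward the root while remaining in $\Gamma$. Within $L$ steps this ends at the root or at a memory of radius below $r_0+\tau$. There are $O(1)$ such endpoints and $O(1)$ memories outside $\Gamma$. Hence $|X|=O(L)$. ∎

### B.4. Temperature

*Proof of Theorem 4.3.* In a stored hierarchy with at least two nodes, apply (8) to an edge at a node of maximal radius $r$. Either $r=O(1)$ or $g(r)=O(\theta)$. For fixed $\theta$, taking $\theta_0=\theta$, this bounds $r$ and hence $|X|$.

For the HAMN energy and $\theta\ge\theta_0$, the same argument gives $r=O(\theta)$, so $\log|X|=O(\theta)$ by packing. Theorem 4.1 supplies the bound $O(L^{1/3})$. For the lower bound, use (13) with $R=\min\{\lambda R(L),\theta/C\}$. ∎

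### B.5. Complete binary trees

*Proof of Theorem 4.4.* In this proof, constants do not depend on $\tau$.

**Lower bound.** If $g$ is bounded, there is nothing to prove. Otherwise, since $\tau\ge2\log a_\tau$, it suffices to show $a_\tau=\Omega(g(L))$. We may assume $a_\tau\le g(L)=O(L)$.

The tree has at least $2^L$ nodes. By Lemma B.1, for large $L$ some path from the root has radial range $D\ge2\zeta L$, where $\zeta\in(0,1]$ is a constant. Let $r_+\ge D$ be the largest radius on this path.

The function $\max\{r,r_+-D/2\}$ varies by $D/2$ along at most $L$ edges. Some edge therefore has $r-r'\ge\zeta$ and $r\ge D/2\ge\zeta L$. For this edge, the left side of (7) is bounded below by a positive constant. Using (3), we obtain $a_\tau=\Omega(g(\zeta L))=\Omega(g(L))$.

**Upper bound.** Work in a hyperbolic plane through $p$, and let $r_0\ge1$. Place the node with address $(\varsigma_1,\dots,\varsigma_k)\in\{\pm1\}^k$, $0\le k\le L$, at radius $r_0+k\log3$ and angle $\sum_{i\le k}\varsigma_i3^{-i}$.

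Distinct nodes of levels $k\le k'$ differ in angle by at least $3^{-k}/6$. A level-$k$ node and its child differ by $3^{-k-1}$. By (1), all chords are $\Omega(e^{r_0})$ and all edge chords are $O(e^{r_0})$. Edges thus have length at most $2r_0+O(1)$.

If $g$ is unbounded, take $e^{r_0}=Mg(L)$ for a large constant $M$. For large $L$, all radii lie in $[r_1,2L]$, so $g(r)\le2g(L)$. Separation and (10) with $\gamma=1$ then hold, and Corollary A.7 stores the tree.

If $g$ is bounded, take a constant $r_0$ large enough that the tree is $\delta'$-separated for some $\delta'\ge\delta$ with $\sinh(\delta'/2)>\sup g$. Proposition 4.5 stores it with edges of bounded length. ∎
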